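# When geometrically regularized autoencoders find clusters in uniform data

Claude

*Autonomous unpublished manuscript*

## Abstract

The geometric reconstruction contractive autoencoder (GRCAE) estimates the score of manifold-valued data, so on uniformly distributed data it ought to return zero. We ask for which regularization weights $\sigma^2$ its global minimizer does so. On the sphere $\mathrm S^n$ with $n\ge 8$, the answer is exactly $\sigma^2\le 1/(n-2)$. This follows from a sharp inequality between the Dirichlet energy of a self-map of $\mathrm S^n$ and its distance to the identity. The inequality is false for $2\le n\le 7$, where the minimizer instead jumps away from the identity while the identity is still linearly stable. Just past the threshold for $n\ge8$, and at any fixed larger multiple of it as $n\to\infty$, every minimizer asymptotically reports the score of a von Mises–Fisher cluster, whose concentration we compute. Finally, on closed manifolds of dimension $n\geq4$ with arbitrary smooth positive densities, we give an explicit range of $\sigma$ in which the estimated score is controlled by the true one. On spheres this range is optimal up to a factor $(n-1)/(n-2)$ in $\sigma^2$.

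## 1 Introduction

Regularization is expected to remove structure from an estimate. Contractive autoencoders in vector spaces behave this way: their residual approximates the score, i.e., the gradient of the log-density (Alain & Bengio, 2014), and its mean square never exceeds that of the score. Jang et al. (2023) extended the construction to Riemannian manifolds. From the Euler–Lagrange equation of the resulting GRCAE, they recovered the score as the regularization weight $\sigma^2$ tends to zero. Their objective is not convex, however, and that analysis does not say what is learned at a given $\sigma$.

Uniform data on a sphere show what can go wrong. The true score vanishes, so the correct reconstruction is the identity, which solves the Euler–Lagrange equation for every $\sigma$. Yet for large $\sigma$ it is cheaper to send the whole sphere to one point. At some weight, the optimal autoencoder must start to report structure that the data do not have. Here we study where and how this happens.

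Earlier work gives partial information. The second variation formula of Smith (1975) implies that the identity of $\mathrm S^n$ is unstable once $(n-2)\sigma^2>1$, but it says nothing about distant competitors. The closest global results we know come from micromagnetics. For maps of $\mathrm S^2$ with the penalty $-\lambda\langle r(x),x\rangle^2$, Di Fratta et al. (2019) show that the identity is a local minimizer for all $\lambda>0$ and a global one for $\lambda\ge4$. They do so by relaxing the constraint $|r|=1$. Di Fratta et al. (2021) find an exact threshold for circle-valued fields on a cylinder. In statistics, Steinke et al. (2010) study energy-regularized regression between manifolds, and Jaffe et al. (2026) analyze denoisers on compact manifolds in the small-noise limit.

We show that the local and global thresholds of the GRCAE on $\mathrm S^n$ coincide precisely when $n\ge8$, with no assumption of symmetry, degree or continuity on the competitors. The proof is a calibration, and two of its ingredients are classical. One is the null Lagrangian $(\operatorname{div}X)^2-\operatorname{tr}((\nabla X)^2)$, which Lin (1987) used to prove the minimality of $x/|x|$. The other is the damped pendulum equation for rotationally symmetric harmonic maps (Jäger & Kaul, 1983). The new step is to apply the first to the direction of reconstruction, with a weight obtained from the second. This gives an exact sum-of-squares identity, from which both the inequality and its counterexamples follow.

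Section 2 records the Euclidean baseline, Section 3 states the results, and Section 4 applies them to particular spheres. The proofs are in the appendices.

## 2 Contractive regularization for Euclidean data

Let $\rho$ be a smooth positive density on $\mathbb R^n$ whose score $s=\nabla\log\rho$ lies in $L^2(\rho)$. The reconstruction contractive autoencoder minimizes $\int(|r(x)-x|^2+\sigma^2|dr|^2)\rho\,dx$, where $|dr|$ is the Frobenius norm of the Jacobian. Put $w=r-x$ and integrate by parts. Up to a constant, the objective becomes
$$\|w\|^2+\sigma^2\|dw\|^2-2\sigma^2\langle w,s\rangle,$$
with norms taken in $L^2(\rho)$. Its unique minimizer satisfies $\|w\|^2+\sigma^2\|dw\|^2=\sigma^2\langle w,s\rangle$. The estimated score $\hat s=w/\sigma^2$ therefore obeys
$$\|\hat s\|_{L^2(\rho)}\le\|s\|_{L^2(\rho)}\qquad\text{for every }\sigma>0. \tag{1}$$

## 3 Contractive regularization for non-Euclidean data

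### 3.1 The objective and its threshold

Let $\mathcal M$ be a closed connected Riemannian manifold of dimension $n\ge2$. We write $\mathbb E$ for the average with respect to volume, and we normalize densities by $\mathbb E\rho=1$.

**Objective:** For $r\in W^{1,2}(\mathcal M,\mathcal M)$, set $u(x)=\operatorname{dist}(r(x),x)$. The GRCAE objective of Jang et al. (2023, Eq. (5)) is
$$\mathbb E\big[(u^2+\sigma^2|dr|^2)\,\rho\big]. \tag{2}$$
For smooth positive $\rho$, minimizers exist by the direct method. Throughout, "minimizer" means global minimizer.

**Estimated score:** We put $\hat s(x)=\sigma^{-2}\operatorname{Log}_x r(x)$, with any measurable choice of shortest vector when $r(x)$ is a cut point of $x$.

**Threshold:** For uniform data, $\rho\equiv1$, let $\sigma_*$ be the supremum of those $\sigma$ for which the identity minimizes (2). Dividing (2) by $\sigma^2$ shows that the identity is the only minimizer for $\sigma<\sigma_*$. For $\sigma>\sigma_*$, every minimizer has $\hat s\ne0$.

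**Cluster scores:** For $z\in\mathbb R^{n+1}$ and $x\in\mathrm S^n$, let $V_z(x)=z-\langle z,x\rangle x$. If $|z|=1$, then $\kappa V_z$ is the score of the von Mises–Fisher (vMF) density with center $z$ and concentration $\kappa$.

### 3.2 The onset of spurious clusters

**Theorem 1.** *Let $n\ge2$. The inequality*
$$\mathbb E|dr|^2+(n-2)\,\mathbb E\operatorname{dist}(r(x),x)^2\ \ge\ n \tag{3}$$
*holds for all $r\in W^{1,2}(\mathrm S^n,\mathrm S^n)$ if and only if $n\ge8$. More precisely, for uniform data on $\mathrm S^n$:*

*(a) If $n\ge8$, the left side of (3) is at least $n+\frac{n-2}{150}\mathbb E|r(x)-x|^4$, and $\sigma_*^2=1/(n-2)$.*

*(b) If $2\le n\le7$, a smooth map violates (3), and $n-2<\sigma_*^{-2}\le n$. Moreover, there is $\beta_n>0$ such that every minimizer for every $\sigma>\sigma_*$ has $\mathbb Eu^2\ge\beta_n$.*

*(c) With the chordal distance $|r(x)-x|$ in place of the geodesic distance, (3) holds for all $r$ if and only if $n\ge12$.*

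The next result identifies what is learned beyond the threshold.

**Theorem 2.** *Consider uniform data on $\mathrm S^n$, and choose any minimizer for each value of the parameters. In both of the following limits there are unit vectors $z$, depending on the minimizer, such that*
$$\mathbb E|\hat s-\kappa V_z|^2=o(\kappa^2).$$

*(a) For fixed $n\ge8$ and $\sigma\downarrow\sigma_*$, this holds with*
$$\kappa^2=\frac{3(n-2)(n+2)(n+3)}{2(n-1)(n-7)}\,\big(\sigma_*^{-2}-\sigma^{-2}\big).$$

*(b) For $\sigma^2=\tau/n$ with fixed $\tau>1$ and $n\to\infty$, it holds with $\kappa=n\alpha/\tau$, where $\alpha\in(0,\pi/2)$ is the unique solution of $\tau\sin2\alpha=2\alpha$.*

A version of (1) does survive on general manifolds when $\sigma$ is small enough. Every closed manifold satisfies the two geometric bounds below for some $K>0$.

**Theorem 3.** *Let $\mathcal M$ have dimension $n\ge4$, sectional curvature at most $K$, and injectivity radius at least $\pi/\sqrt K$. Let $\rho$ be smooth and positive, and suppose $(n-1)K\sigma^2<1$. Then every $r$ whose objective (2) is no larger than that of the identity satisfies*
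$$\|\hat s\|_{L^2(\rho)}\le\frac{2}{1-(n-1)K\sigma^2}\,\|\nabla\log\rho\|_{L^2(\rho)}.$$
*In particular, $\sigma_*^2\ge1/((n-1)K)$.*

By Theorem 1, the number $n-1$ here cannot be replaced by anything smaller than $n-2$. The three theorems are proved in Appendices B, C and D.

## 4 Case studies

### 4.1 Directional data on $\mathrm S^2$

On $\mathrm S^2$ the identity is linearly stable for every $\sigma$, so local analysis detects no transition. The identity has objective $2\sigma^2$, and a constant map has objective $(\pi^2-4)/2$. Together with Theorem 1(b), this shows that the minimizer jumps at a weight $\sigma_*^2\in[\tfrac12,\tfrac{\pi^2-4}{4}]$.

### 4.2 High-dimensional embeddings

In their score estimation and sampling experiments on spheres, Jang et al. (2023) train the GRCAE with $\sigma\le0.05$ and $n\le10$. This is well inside the range of Theorem 3. The same weight $\sigma=0.05$ exceeds the threshold exactly when $n\ge403$, which includes normalized embeddings in $\mathbb R^{512}$.

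### 4.3 Nearly uniform data

The failure does not require exact symmetry. Fix $\sigma>\sigma_*$ on $\mathrm S^n$, and let $r$ be a minimizer for a density with $|\rho-1|\le\varepsilon$. Then $r$ minimizes the uniform objective up to a factor $(1+\varepsilon)/(1-\varepsilon)$. For small $\varepsilon$, the deficit $n-\mathbb E|dr|^2$ is therefore bounded below by a positive constant. By (6) below, so is $\mathbb Eu^2$. Thus $\hat s$ stays away from zero as $\rho\to1$.

## 5 Conclusion

On a sphere, contractive regularization creates structure once $n\sigma^2$ is of order one. The onset is continuous in dimensions eight and above, and abrupt in dimensions two through seven. These results concern the population objective over all finite-energy maps, and do not address finite samples or training dynamics. We have not determined the exact threshold for $2\le n\le7$. We also do not know whether $\sigma_*^2\ge1/((n-2)K)$ holds under the hypotheses of Theorem 3 when $n\ge8$.

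# Appendix

## A Mathematical background

In Appendices A–C the data are uniform on $\mathrm S^n\subset\mathbb R^{n+1}$. We abbreviate
$$N=n-1,\qquad m=n-2,\qquad \lambda=\sigma^{-2},\qquad \lambda_*=\sigma_*^{-2},\qquad y=1-\cos u=\tfrac12|r-x|^2.$$
Minimizing (2) is the same as minimizing
$$F_\lambda(r)=\mathbb E|dr|^2-n+\lambda\,\mathbb Eu^2,$$
which vanishes at the identity. From $\arcsin h\ge h+h^3/6$ with $h=\sin(u/2)$, we obtain
$$u^2\ge2y+y^2/3\qquad(0\le u\le\pi). \tag{4}$$

We use three standard facts.

- For vector-valued $f\in W^{1,2}$, the Poincaré inequality $\mathbb E|df|^2\ge n\,\mathbb E|f-\mathbb Ef|^2$ holds.
- Every tangent field $V\in W^{1,2}$ satisfies $\mathbb E|\nabla V|^2\ge\mathbb E|V|^2$, where $\nabla$ is the covariant derivative. For $n\ge3$, equality holds only for the fields $V_z$. Indeed, the Hodge Laplacian $\nabla^*\nabla+N$ has least eigenvalue $n$ on exact one-forms and $2N$ on coexact ones (Ikeda & Taniguchi, 1978).
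- Every smooth tangent field $X$, and by density every tangent field in $W^{1,2}$, satisfies (Yano, 1970)
$$\mathbb E\big[(\operatorname{div}X)^2-\operatorname{tr}((\nabla X)^2)-N|X|^2\big]=0. \tag{5}$$

Let $w=r-x$. Since $\Delta x=-nx$ and $\langle w,x\rangle=-|w|^2/2$, integration by parts gives
$$\mathbb E|dr|^2-n=\mathbb E|dw|^2-n\,\mathbb E|w|^2. \tag{6}$$
As $|w|\le u$, it follows that $F_n\ge0$, so $\lambda_*\le n$.

**Lemma 1.** *Suppose $\lambda_j\to\lambda$ and $F_{\lambda_j}(r_j)\le0$. Suppose also that $\varepsilon_j\to0$ and that $W_j=(r_j-x)/\varepsilon_j$ is bounded in $L^2$. Then a subsequence of $W_j$ converges in $L^2$ and a.e. to a tangent field $V\in W^{1,2}$ with*
$$\mathbb E|\nabla V|^2\le(n-1-\lambda)\,\mathbb E|V|^2.$$

*Proof.* By (6), $\mathbb E|dW_j|^2\le(n-\lambda_j)\mathbb E|W_j|^2$. Rellich's theorem and weak lower semicontinuity give a limit $V$ with $\mathbb E|dV|^2\le(n-\lambda)\mathbb E|V|^2$. The limit is tangent because $\langle W_j,x\rangle=-\varepsilon_j|W_j|^2/2$. For tangent fields, $|dV|^2=|\nabla V|^2+|V|^2$. ∎

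## B Proof of Theorem 1

### B.1 The calibrating profile

Let $n\ge3$. The analytic system
$$\dot u=p,\qquad \dot p=N\sin u\cos u-mp$$
has a saddle at the origin, with eigenvalues $1$ and $-N$. Near the origin its unstable manifold is the graph of an analytic function $p(u)$ with $p'(0)=1$. This function is odd, because the system is invariant under $(u,p)\mapsto(-u,-p)$, and it solves
$$pp'+mp=N\sin u\cos u. \tag{7}$$
Define
$$q=1-p',\qquad H(u)=\frac2N\int_0^up,\qquad \Phi=N(\sin^2u-H)+q^2,\qquad \gamma=mu^2-\Phi.$$
Equation (7) and its integral read
$$Np-N\sin u\cos u=pq,\qquad \sin^2u=\frac{p^2}{N}+mH. \tag{8}$$

**Lemma 2.** *As $u\to0$,*
$$\gamma(u)=g_nu^4+O(u^6),\qquad g_n=\frac{(n-1)(n-2)(n-7)}{3(n+2)^2}.$$
*For $n=7$, $\gamma(u)=-\frac8{891}u^6+O(u^8)$.*

*Proof.* Substituting $p=u+p_3u^3+p_5u^5+\cdots$ into (7) gives
$$(n+2)p_3=-\frac{2N}3,\qquad (n+4)p_5=\frac{2N}{15}-3p_3^2.$$
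The definition of $\gamma$ gives
$$\gamma=\Big(\frac N3+\frac{p_3}2-9p_3^2\Big)u^4+\Big(-\frac{2N}{45}+\frac{p_5}3-30p_3p_5\Big)u^6+O(u^8).$$
The first coefficient equals $N[(n+1)(n+2)-12N]/(3(n+2)^2)=g_n$. For $n=7$ we have $p_3=-\frac49$ and $p_5=\frac{28}{1485}$. The second coefficient is then $-\frac4{15}+\frac{41}3\cdot\frac{28}{1485}=-\frac8{891}$. ∎

**Lemma 3.** *Let $n\ge8$ and $k=4(n-1)/(n+2)$. Then $p$ extends to a Lipschitz function on $[0,\pi]$ that is smooth away from $\pi/2$, is positive on $(0,\pi/2)$, and satisfies $p(\pi-u)=-p(u)$. With the convention $p'(\pi/2)=1$, the relations (8) hold on $[0,\pi]$, and*
$$\Phi(u)\le m\sin^2u+k^2\min\{y^2,1\}. \tag{9}$$

*Proof.* For a positive function $\phi$ on an interval $(0,u_1)\subset(0,\pi/2)$, put
$$L\phi=\phi'+m-\frac{N\sin u\cos u}{\phi}.$$
If $L\phi\le L\psi$ and $\phi(0+)=\psi(0+)=0$, then $\phi\le\psi$. This is because $(\phi-\psi)'<0$ wherever $\phi>\psi$.

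We have $Lp=0$ and $L(\sin u\cos u)=\cos2u-1\le0$. For an upper barrier, set
$$\delta=\frac4{n+2},\qquad \bar p=\frac{\sin u\cos u}{1-\delta y}.$$
Then $k=N\delta=4-3\delta$ and $L\bar p=\bar p'-1+ky$. Differentiation gives
$$(1-\delta y)^2\,\bar p'=1+(\delta-4)y+(2+\delta)y^2-\delta y^3,$$
and hence
$$(1-\delta y)^2L\bar p=(1-\delta)\,y^2\,\big[\,2-5\delta+\delta(3\delta-1)y\,\big].$$
Here $0\le y\le1$, and $\delta\le2/5$ because $n\ge8$. If $\delta\ge1/3$, both $2-5\delta$ and $\delta(3\delta-1)y$ are nonnegative. If $\delta<1/3$, the bracket is at least $2-6\delta>0$. Thus $L\bar p\ge0$, and
$$\sin u\cos u\le p\le\bar p\le\sin u.$$

These bounds keep $p$ positive and bounded, so it continues to all of $(0,\pi/2)$, and it tends to $0$ at $\pi/2$. They also give
$$0\le q=N\Big(1-\frac{\sin u\cos u}p\Big)\le ky,$$
so $p$ is Lipschitz. Extend it by $p(\pi-u)=-p(u)$. This preserves (7) and (8), and it makes $q$, $H$ and $\Phi$ symmetric about $\pi/2$.

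Eliminating $H$ by (8), we obtain
$$\Phi=m\sin^2u-\frac{\sin^2u-p^2}{m}+q^2\le m\sin^2u+q^2.$$
Since $0\le q\le k\min\{y,1\}$ on $[0,\pi]$, this proves (9). ∎

From now on, let $I=[0,\pi]$ if $n\ge8$. If $3\le n\le7$, let $I=[0,u_0]$, where $u_0<\pi/2$ is so small that $p$ is defined and positive on $(0,u_0]$.

### B.2 A sum-of-squares identity

On the set $\Omega=\{0<u<\pi\}$ we can write
$$r=\cos u\;x+\sin u\;e,$$
where $e$ is a unit tangent field. The function $u$ lies in $W^{1,2}$. On each set $\{\sin u>\varepsilon\}$ the field $e$ agrees with a $W^{1,2}$ field, so $\nabla e$ is defined a.e. on $\Omega$. Put
$$a=\langle\nabla u,e\rangle,\qquad b=\nabla u-ae,\qquad c=\nabla_ee.$$
The map $Y\mapsto\nabla_Ye$ restricts to an endomorphism $S$ of the $N$-dimensional space $e^\perp\subset T_x\mathrm S^n$. Decompose it as
$$S=t\,\mathrm{Id}+S_0+S_1,$$
with $S_0$ symmetric and traceless and $S_1$ skew-symmetric.

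**Lemma 4.** *Let $n\ge3$, and let $r\in W^{1,2}(\mathrm S^n,\mathrm S^n)$ satisfy $u\in I$ a.e. Then*
$$\mathbb E|dr|^2-n+\mathbb E\,\Phi(u)=\mathbb E\Big[\mathbf 1_\Omega\big((a+q-pt)^2+R\big)\Big], \tag{10}$$
*where $p,q,H$ are evaluated at $u(x)$ and*
$$R=\Big|b+\frac pNc\Big|^2+\Big(\sin^2u-\frac{p^2}{N^2}\Big)|c|^2+(\sin^2u+H)|S_0|^2+(\sin^2u-H)|S_1|^2\ \ge\ 0.$$

*Proof.* The coefficients in $R$ are nonnegative by the second relation in (8), since $H\ge0$ and $m\ge1$.

Consider the tangent fields $X_1=p(u)e$ and $X_2=\sqrt{H(u)}\,e$, extended by zero outside $\Omega$. They are the products of $r-\langle r,x\rangle x$ with $p(u)/\sin u$ and $\sqrt{H(u)}/\sin u$. Both quotients are Lipschitz on $I$, so $X_1,X_2\in W^{1,2}$. The convention for $p'(\pi/2)$ does not affect the chain rule, because $\nabla u=0$ a.e. on $\{u=\pi/2\}$. By the divergence theorem and (5), the functions
$$D_1=\operatorname{div}X_1,\qquad D_2=(\operatorname{div}X_2)^2-\operatorname{tr}((\nabla X_2)^2)-N|X_2|^2$$
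have mean zero.

Outside $\Omega$ we have $r=\pm x$ and $X_1=X_2=0$. Sobolev maps that agree on a set have the same derivative a.e. on that set. Hence $|dr|^2=n$ and $D_1=D_2=\Phi(u)=0$ a.e. outside $\Omega$.

On $\Omega$, for a tangent vector $Y$ with component $Y^\perp$ orthogonal to $e$,
$$dr(Y)=\big(\langle Y,e\rangle+du(Y)\big)(\cos u\;e-\sin u\;x)+\cos u\;Y^\perp+\sin u\;\nabla_Ye.$$
Therefore
$$|dr|^2=(1+a)^2+|b|^2+N(\cos u+t\sin u)^2+\sin^2u\,\big(|c|^2+|S_0|^2+|S_1|^2\big). \tag{11}$$

Next, $D_1=p'a+Npt$. With $\xi=\sqrt H$, the matrix of $\nabla X_2$ in the splitting $\mathbb Re\oplus e^\perp$ is
$$\begin{pmatrix}\xi'a&\xi'b^{\top}\\ \xi c&\xi S\end{pmatrix}.$$
Using $2\xi\xi'=2p/N$ and $\operatorname{tr}(S^2)=Nt^2+|S_0|^2-|S_1|^2$, we find
$$D_2=2pat-\frac{2p}N\langle b,c\rangle+H\big(Nmt^2-|S_0|^2+|S_1|^2-N\big).$$

In $|dr|^2-n-2D_1-D_2$, the terms containing $b,c,S_0,S_1$ add up to $R$. The remaining terms are
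$$a^2+2qa-2pat-2(Np-N\sin u\cos u)\,t+N(\sin^2u-mH)\,t^2-N(\sin^2u-H).$$
By (8), the coefficients of $t$ and $t^2$ are $-2pq$ and $p^2$. The expression therefore equals $(a+q-pt)^2-\Phi$. Averaging over $\mathrm S^n$ proves (10). ∎

### B.3 Maps for which the squares vanish

Let $\theta$ be the distance from a fixed point $z\in\mathrm S^n$. If $e=\nabla\theta$ and $u=u(\theta)$, then
$$a=u'(\theta),\qquad t=\cot\theta,\qquad b=c=0,\qquad S_0=S_1=0. \tag{12}$$

**Lemma 5.** *Let $n\ge3$. For all small $\varepsilon>0$ there is a smooth map $r_\varepsilon$ with $u=(\varepsilon+O(\varepsilon^2))\sin\theta$, uniformly in $\theta$, and*
$$\mathbb E|dr_\varepsilon|^2-n=-\mathbb E\,\Phi(u).$$

*Proof.* By (10) and (12), it suffices to solve $u'=p(u)\cot\theta-q(u)$. Write $p(u)=u+u^3P(u^2)$ and $q(u)=u^2Q(u^2)$, with $P,Q$ analytic near $0$. Under the substitution $u=\omega(\zeta)\sin\theta$, $\zeta=\cos\theta$, the equation becomes
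$$\frac{d\omega}{d\zeta}=\omega^2\,Q\big((1-\zeta^2)\omega^2\big)-\zeta\,\omega^3P\big((1-\zeta^2)\omega^2\big).$$
The right side is smooth, including at $\zeta=\pm1$, and is $O(\omega^2)$. So the solution with $\omega(0)=\varepsilon$ exists on a neighborhood of $[-1,1]$ and equals $\varepsilon+O(\varepsilon^2)$ there. Since $V_z=-\sin\theta\,\nabla\theta$, the smooth map
$$r_\varepsilon(x)=\operatorname{Exp}_x\big(-\omega(\langle z,x\rangle)V_z(x)\big)$$
has the required properties. ∎

### B.4 Proof of Theorem 1

**(a)** By Lemma 4, every $r$ satisfies
$$F_m(r)\ge\mathbb E\,\gamma(u). \tag{13}$$
Since $\sin^2u=2y-y^2$, inequalities (9) and (4) give
$$\Phi\le2my+(k^2-m)y^2,\qquad \gamma\ge\Big(\frac{4m}3-k^2\Big)y^2. \tag{14}$$
The ratio $k^2/m$ decreases in $n$ for $n\ge8$, since its logarithmic derivative is $\frac6{(n-1)(n+2)}-\frac1{n-2}<0$. At $n=8$ it equals $98/75$. Hence
$$\gamma\ge\frac{2m}{75}\,y^2=\frac m{150}\,|r-x|^4. \tag{15}$$
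This proves the stated inequality, and with it $\lambda_*\le m$. For $\lambda<m$, Lemmas 2 and 5 give
$$F_\lambda(r_\varepsilon)=-(m-\lambda)\,\varepsilon^2\,\mathbb E\sin^2\theta+O(\varepsilon^3),$$
which is negative for small $\varepsilon$. So $\lambda_*=m$.

**(b)** For $n=2$, a constant map violates (3). For $3\le n\le7$, Lemma 2 shows that $\gamma(u)<0$ for small $u>0$. Hence $F_m(r_\varepsilon)=\mathbb E\gamma(u)<0$ for small $\varepsilon$. In either case $F_\lambda$ takes negative values for some $\lambda>m$, so $\lambda_*>m$. The bound $\lambda_*\le n$ was proved in Appendix A.

Let $r,\tilde r$ be minimizers for $\lambda<\tilde\lambda$. Adding the two minimality inequalities gives $\mathbb Eu^2\ge\mathbb E\tilde u^2$. So if no $\beta_n$ existed, there would be $\lambda_j\uparrow\lambda_*$ and minimizers $r_j\ne\mathrm{id}$ with $\varepsilon_j=\|r_j-x\|_{L^2}\to0$. Lemma 1 would then give a tangent field with $\mathbb E|V|^2=1$ and $\mathbb E|\nabla V|^2\le n-1-\lambda_*<1$. This contradicts the spectral bound in Appendix A.

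**(c)** At $n=12$ we have $k^2/m=484/490<1$. So for $n\ge12$, (14) gives $\Phi\le2my=m|r-x|^2$, and Lemma 4 proves the chordal inequality.

In the other direction, Lemma 2 and $2y=u^2-u^4/12+O(u^6)$ give
$$2my-\Phi=\Big(g_n-\frac m{12}\Big)u^4+O(u^6)=\frac{m\,(n^2-12n+8)}{4(n+2)^2}\,u^4+O(u^6).$$
The coefficient is negative for $3\le n\le11$, so $r_\varepsilon$ is a counterexample for small $\varepsilon$. For $n=2$, a constant map is again a counterexample. ∎

## C Proof of Theorem 2

### C.1 Near the threshold

Let $\eta=m-\lambda\downarrow0$, and let $r$ minimize $F_\lambda$. By (13),
$$0\ge F_\lambda(r)\ge\mathbb E\gamma(u)-\eta\,\mathbb Eu^2. \tag{16}$$
By (15) and $|r-x|\ge2u/\pi$, the function $\gamma(u)$ is at least a positive multiple of $u^4$. Since $\mathbb Eu^2\le(\mathbb Eu^4)^{1/2}$, it follows that $\mathbb Eu^4=O(\eta^2)$.

Take any sequence $\eta\to0$ and apply Lemma 1 with $\varepsilon=\sqrt\eta$. Along a subsequence, $(r-x)/\sqrt\eta$ converges in $L^2$ and a.e. to a tangent field $V$ with $\mathbb E|\nabla V|^2\le\mathbb E|V|^2$. By Appendix A, $V=\ell V_z$ for some unit vector $z$ and some $\ell\ge0$. Since $|\operatorname{Log}_xr-(r-x)|\le u^2/2$, we also have
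$$\eta^{-1/2}\operatorname{Log}_xr\to\ell V_z\quad\text{in }L^2.$$

It remains to find $\ell$. By (16), Lemma 2 and Fatou's lemma,
$$\liminf\eta^{-2}F_\lambda(r)\ \ge\ J(\ell):=g_n\ell^4\,\mathbb E\sin^4\theta-\ell^2\,\mathbb E\sin^2\theta.$$
For any $\ell'>0$, comparison with the map of Lemma 5 for $\varepsilon=\ell'\sqrt\eta$ gives $\limsup\eta^{-2}F_\lambda(r)\le J(\ell')$. Hence $\ell$ minimizes $J$. Since $\mathbb E\sin^4\theta=\frac{n+2}{n+3}\,\mathbb E\sin^2\theta$,
$$\ell^2=\frac{n+3}{2(n+2)g_n}=\frac{3(n+2)(n+3)}{2(n-1)(n-2)(n-7)}.$$
This value does not depend on the subsequence. As $\hat s=\lambda\operatorname{Log}_xr$ and $\lambda\to m$, part (a) follows with $\kappa=m\ell\sqrt\eta$. ∎

### C.2 High dimensions

Here $\lambda=n/\tau$. Let $G(v)=v^2/\tau-\sin^2v$ on $[0,\pi]$, so that $G'(v)=2v/\tau-\sin2v$. The ratio $\sin(2v)/(2v)$ decreases strictly from $1$ to $0$ on $(0,\pi/2]$ and is nonpositive on $[\pi/2,\pi]$. Hence $\alpha$ is the unique minimizer of $G$.

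By Lemma 4, (9) and $k<4$, every $r$ satisfies
$$F_\lambda(r)/n\ \ge\ \mathbb E\,G(u)-16/n.$$
For a matching upper bound, take the map with $e=\nabla\theta$ and $u=\alpha\sin\theta$. By (11) and (12), its energy density is
$$(1+\alpha\cos\theta)^2+N(\cos u+\sin u\cot\theta)^2.$$
Here $|\sin u\cot\theta|\le\alpha|\cos\theta|$ and $\mathbb E\cos^2\theta=1/(n+1)$. So $F_\lambda/n\to G(\alpha)$ for this map.

Consequently, minimizers satisfy both $F_\lambda(r)/n\to G(\alpha)$ and $\mathbb EG(u)\to G(\alpha)$. The second limit implies $u\to\alpha$ in probability. The first then implies $\mathbb E|dr|^2/n\to\cos^2\alpha$.

Let $\mu=\mathbb Er$. The Poincaré inequality gives $\mathbb E|dr|^2\ge n(1-|\mu|^2)$, so $\liminf|\mu|\ge\sin\alpha$. On the other hand,
$$0\le\mathbb E|r-\cos\alpha\;x-\mu|^2=1-2\cos\alpha\;\mathbb E\cos u+\cos^2\alpha-|\mu|^2=\sin^2\alpha-|\mu|^2+o(1).$$
Hence $|\mu|\to\sin\alpha$, and with $z=\mu/|\mu|$,
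$$\mathbb E|r-\cos\alpha\;x-\sin\alpha\;z|^2\to0.$$
Write $\operatorname{Log}_xr=ue$ and project onto $T_x\mathrm S^n$. This gives $\mathbb E|\sin u\;e-\sin\alpha\;V_z|^2\to0$. Since $u$ is bounded and tends to $\alpha$ in probability, $\mathbb E|ue-\alpha V_z|^2\to0$. Part (b) follows from $\hat s=(n/\tau)\,ue$. ∎

## D Proof of Theorem 3

We use the cosine of the distance on $\mathcal M\times\mathcal M$, a device familiar from the uniqueness theory of harmonic maps (Jäger & Kaul, 1979). It suffices to prove the bound with $K$ replaced by a slightly larger number and then pass to the limit. After rescaling, we may therefore assume that the curvature is at most $1$, the injectivity radius exceeds $\pi$, and $\lambda=\sigma^{-2}>n-1$.

For $x,x'\in\mathcal M$ at distance $d$, define
$$Z(x,x')=\frac{\sin d}{d}\operatorname{Log}_xx'=\nabla_x\cos d\quad\text{if }d\le\pi,\qquad Z(x,x')=0\quad\text{if }d>\pi.$$
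This field is Lipschitz. For $0<d<\pi$, the Hessian and Rauch comparison theorems (Cheeger & Ebin, 1975) give two estimates.

- We have $\Delta_xd\ge(n-1)\cot d$. Hence $\operatorname{div}_xZ=-\cos d-\sin d\,\Delta_xd\le-n\cos d$.
- The differential of $\operatorname{Log}_x$ stretches vectors normal to the geodesic by a factor of at most $d/\sin d$. Hence $B=d_{x'}Z$ does not lengthen normal vectors. It sends the unit radial vector to a vector of length $|\cos d|$, so $|B|^2\le n-\sin^2d$.

Let $X(x)=Z(x,r(x))$. This is a $W^{1,2}$ field with $|X|\le u$. Almost everywhere on $\{0<u<\pi\}$, the chain rule and $2\operatorname{tr}(B\,dr)\le|B|^2+|dr|^2$ give
$$2\operatorname{div}X\le|dr|^2+n-\sin^2u-2n\cos u=|dr|^2-n+2(n-1)y+y^2,$$
where $y=1-\cos u$. By (4) and $n\ge4$,
$$2\operatorname{div}X\le|dr|^2-n+(n-1)u^2. \tag{17}$$
On $\{u=0\}$ both sides of (17) vanish a.e. On $\{u\ge\pi\}$ the left side vanishes a.e. and the right side is positive. So (17) holds a.e. on $\mathcal M$.

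Multiply (17) by $\rho$ and integrate by parts. If the objective of $r$ is no larger than that of the identity, we obtain
$$0\ \ge\ \mathbb E\big[(|dr|^2-n+\lambda u^2)\rho\big]\ \ge\ (\lambda-n+1)\,\|u\|_{L^2(\rho)}^2-2\,\|u\|_{L^2(\rho)}\,\|\nabla\log\rho\|_{L^2(\rho)}.$$
Since $|\hat s|=\lambda u$, the theorem follows. ∎
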